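\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathrm{H}_\infty}
\newcommand{\Nc}{N_{\mathrm c}}
\newcommand{\Nq}{N_{\mathrm q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Optimal Smooth Min-Entropy Estimation with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of nearly uniform bits that can be extracted from a source is governed by its smooth min-entropy $\Hs^\eta$. We determine, up to absolute constants, how many samples are needed to output a value between $\Hs^\eta-\eps$ and $\Hs^{2\eta}+\eps$ with probability $1-\delta$. Assume that $0\le\eta\le\eps$, that $\eps$ is below an absolute constant, and that $\delta\le1/3$. Put $R=\min\{\eps/\eta,d\}$ and $L=\log(1/\delta)$. For distributions on $d$ symbols and for $d$-dimensional quantum states, the answers are respectively
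\[
\Theta\!\left(\frac{d\log^2(eR)}{\eps^2\log(eR+d/L)}+\frac{RL}{\eps^2}\right)
\quad\text{and}\quad
\Theta\!\left(d^2\min\{r^2,r^4\}+\frac{RL}{\eps^2}\right),
\]
where $r=\log(eR)/(\eps\log(eR+d^2/L))$. The case $\eta=0$ gives the known bounds for min-entropy. With $R=d/k$, the same formulas are tight for estimating the sum of the $k$ largest probabilities or eigenvalues to relative error $\eps$, for $k$ up to a small constant fraction of $d$.
\end{abstract}

\section{Introduction}

The $\eta$-smooth min-entropy of a distribution $p$ on $[d]$ is
\[
\Hs^\eta(p)=-\log\min\{\tau\ge0:\Phi_p(\tau)\le\eta\},\qquad \Phi_p(\tau)=\sum_{i=1}^d(p_i-\tau)_+ .
\]
It is the largest min-entropy that can be reached by discarding probability mass $\eta$. Min-entropy, the case $\eta=0$, only bounds the extractable randomness from below, and one moderately heavy symbol can make this bound very poor. Smooth min-entropy bounds it from both sides, up to terms that depend only on the error of the extractor \cite{RW05}. It is therefore the quantity that an assessment of a randomness source should report.

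For $\eta=0$, Wang \cite{Wan26b}, building on Adibi and Krysta \cite{AK26}, showed that additive error $\eps$ and failure probability $\delta$ cost $\Theta(d\log(d/\delta)/\eps^2)$ samples. For $\eta>0$ one can learn the sorted distribution in total variation distance, which takes $\Theta(d/\log d)$ samples at constant accuracy \cite{VV17,HJW18}. As a black box, such a learner must be run at accuracy $O(\eta)$, and this multiplies the cost by a power of $1/\eta$. We show that the true factor is $\log^2(1/\eta)$, and we find its exact interaction with $\eps$ and $\delta$.

Call $\widehat H$ an \emph{$(\eps,\eta)$-estimate} of the smooth min-entropy if
\[
\Hs^{\eta}(p)-\eps\le\widehat H\le\Hs^{2\eta}(p)+\eps .
\]
Remark~\ref{rem:slack} explains the slack in $\eta$. Throughout, $d\ge2$, $0<\delta\le1/3$, $L=\log(1/\delta)$, logarithms are natural, and $c_0>0$ is a small absolute constant.

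\begin{theorem}[Optimal smooth min-entropy estimation]\label{thm:c}
Let $0<\eps\le c_0$, $0\le\eta\le\eps$, and $R=\min\{\eps/\eta,d\}$. Computing an $(\eps,\eta)$-estimate for an unknown distribution on $[d]$ with probability $1-\delta$ has sample complexity $\Theta(\Nc)$, where
\[
\Nc=\frac{d\log^2(eR)}{\eps^2\log(eR+d/L)}+\frac{RL}{\eps^2}.
\]
\end{theorem}

For fixed $\eps,\delta$ and $1/d\le\eta\le\eps$, this is $\Theta(d\log^2(1/\eta)/\log d)$. The rates $d/\log d$ and $d\log d$ are thus the two ends of one curve.

The smooth min-entropy of a quantum state is that of its spectrum. For the marginal of a bipartite pure state it governs one-shot entanglement distillation \cite{BD13}. At $\eta=0$ the sample complexity is $\Theta((d^2+dL)/\eps^2)$ \cite{Wan26b}. At constant confidence, learning the spectrum to total variation distance $\eta$ takes $\Theta(d^2\min\{(\eta\log d)^{-2},(\eta\log d)^{-4}\})$ copies, by Bakshi, Singh and Tan \cite{BST26} and Wang \cite{Wan26a}. The subquadratic estimators of \cite{BST26,CGW26} are analyzed through their variance, so amplifying them by the median trick costs a factor $L$. We obtain the optimal bound in all four parameters, allowing collective measurements.

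\begin{theorem}[Optimal quantum smooth min-entropy estimation]\label{thm:q}
Under the assumptions of Theorem~\ref{thm:c}, computing an $(\eps,\eta)$-estimate for an unknown $d$-dimensional state with probability $1-\delta$ has sample complexity $\Theta(\Nq)$, where
\[
\Nq=d^2\min\{r^2,r^4\}+\frac{RL}{\eps^2},\qquad r=\frac{\log(eR)}{\eps\log(eR+d^2/L)}.
\]
\end{theorem}

For fixed $\eps,\delta$ and $1/d\le\eta\le\eps$, this is $\Theta(d^2\log^4(1/\eta)/\log^4d)$.

Our estimators recover all the sums $S_k(p)$ of the $k$ largest entries of $p$ at once. Classically, $S_k(p)$ is the success probability of an attacker with $k$ guesses \cite{Bon12}. For states it is the Ky Fan $k$-norm, and these norms decide which pure entangled states can be converted into one another \cite{Nie99}.

\begin{theorem}[Optimal estimation of the $k$-guess probability]\label{thm:k}
Let $0<\eps\le c_0$, let $1\le k\le c_0d$ be an integer, and put $R=d/k$. Estimating $\log S_k(p)$ to additive error $\eps$ with probability $1-\delta$ has sample complexity $\Theta(\Nc)$ for distributions and $\Theta(\Nq)$ for states.
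\end{theorem}

The proofs use three main tools.
\begin{itemize}
\item We turn the samples exactly into a Gaussian matrix model, where an unbiased estimator is a Lipschitz function of the noise. The conversion rests on the expansion of the noncentral Wishart law \cite{Jam64} and is related to random purification \cite{TWZ25}. Trigonometric approximation and debiasing by imaginary noise go back at least to \cite{LNS99,Ste89}.
\item Below $d^2$ copies this conversion is too lossy for our purpose. There we prove a dimension-free self-consistent equation for the random Young diagram, a non-asymptotic form of the limit law of Biane \cite{Bia01}.
\item The lower bounds use moment matching, as in \cite{WY16}, and the Haar-random encoding of \cite{Wan26a}. To reach failure probabilities $\exp(-d^{2-o(1)})$, we bound the relative entropy of two Schur--Weyl distributions by their transportation distance. This combines a monotonicity theorem of Khare and Tao \cite{KT21} with an idea from \cite{PW16}.
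\end{itemize}
We make no claim about running time.

\begin{remark}[The price of confidence]
For min-entropy, confidence costs only an additive term. With smoothing this is no longer true. For constant $\eta=\eps$ and $L=d/\log d$, both the constant-confidence complexity and the term $RL/\eps^2$ have order $d/\log d$, but $\Nc=\Theta(d/\log\log d)$. Similarly, $L=d^2/\log^4d$ gives $\Nq=\Theta(d^2/(\log\log d)^4)$. See \cite{DGPP18,HO19} for earlier work on testing and estimation at high confidence.
\end{remark}

\begin{remark}[The slack in $\eta$]\label{rem:slack}
Without slack the problem is ill-conditioned. Let $d\ge4$, let $p_1=\eta+x/d$, and spread the remaining mass evenly. Then $\Hs^\eta(p)=\log(d/x)$ for $x\in\{2,2+6\eps\}$, and these two distributions have $\chi^2$-divergence $O(\eps^2/(\eta d^2))$. Estimating $\Hs^\eta$ itself to error $\eps$ therefore needs $\Omega(\eta d^2/\eps^2)$ samples, even classically.
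\end{remark}

\section{Classical Smooth Min-Entropy Estimation}

Probability vectors are sorted in nonincreasing order. For any sorted vector $x$, write $S_j(x)=x_1+\dots+x_j$. The letter $C$ denotes absolute constants, and $s=\log(eR)$. We use the elementary identities
\begin{equation}\label{eq:dual}
S_j(p)=\min_{\tau\ge0}\{j\tau+\Phi_p(\tau)\},\qquad
e^{-\Hs^\eta(p)}=\max_{j\in[d]}\frac{S_j(p)-\eta}{j},
\end{equation}
and the bound $S_j(p)\ge j/d$. The tools in this section are stated so that they also serve the quantum case.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:cu}
Let $R\in[1,d]$ and $\eps\in(0,1/2]$. From $O(\Nc)$ samples one can compute a probability vector $\hat p$ such that, with probability at least $1-\delta$, for all $j\in[d]$,
\begin{equation}\label{eq:goal}
S_j(\hat p)\le(1+\eps)S_j(p)+\eps/R,\qquad S_j(p)\le(1+\eps)S_j(\hat p)+\eps/R .
\end{equation}
\end{theorem}

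This gives the classical upper bounds of the introduction. For Theorem~\ref{thm:k}, note that $\eps/R\le\eps S_k$ and rescale $\eps$. For Theorem~\ref{thm:c}, apply \eqref{eq:goal} with $\eps/20$ in place of $\eps$. As $\eps/R\le\eta+\eps/d$, we get $S_j(\hat p)\le(1+\eps/10)S_j(p)+\eta/20$, and the same with $p$ and $\hat p$ exchanged. By \eqref{eq:dual}, $\Hs^{3\eta/2}(\hat p)$ is then an $(\eps,\eta)$-estimate.

Each of our estimators declares some vectors \emph{consistent} with the data and outputs one of them. We show that the true vector is consistent with probability at least $1-4\delta$, and that any two consistent vectors $p,q$ satisfy
\begin{equation}\label{eq:T}
\Phi_q(\tau^+)\le(1+\eps)\Phi_p(\tau)+\frac{2\eps}{R}\quad\text{for all }\tau\ge0,
\qquad\text{where } t=\tau+\frac1d,\quad \tau^+=\tau+2\eps t .
\end{equation}
By \eqref{eq:dual}, this implies $S_j(q)\le(1+4\eps)S_j(p)+2\eps/R$. Dividing $\eps$ and $\delta$ by $4$ yields \eqref{eq:goal} and changes $\Nc,\Nq$ only by constant factors.

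We first solve the problem in two Gaussian models. In the \emph{diagonal model}, $G$ is a $d\times d$ diagonal matrix with independent standard complex Gaussians on the diagonal, and $D=d$. In the \emph{full model}, all entries of $G$ are independent standard complex Gaussians, and $D=d^2$. Put $K=\log(eR+D/L)$. Let $\sigma^2=K$ in the diagonal model and $\sigma^2=16d$ in the full model. In both, $\sigma^2\ge K$ and $d\sigma^2\ge D$.

\begin{proposition}\label{prop:gauss}
Let $A$ be a sufficiently large absolute constant, and let
\[
n\ge\frac{A}{\eps^2}\left(\frac{d\sigma^2s^2}{K^2}+RL\right).
\]
Suppose that we observe the singular values $y_1\ge\dots\ge y_d$ of $Y=\operatorname{diag}(\sqrt{np_i})+G$. There is a notion of consistency for which \eqref{eq:T} holds and the true vector is consistent with probability at least $1-3\delta$.
\end{proposition}

The proof requires a smoothing kernel.

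\begin{lemma}\label{lem:kernel}
For every $\gamma>0$ there is a symmetric random variable $Z$, with a density, such that $\E(Z^2-\gamma^2)_+\le\gamma^2/R$ and $\E e^{iuZ}=0$ for $|u|\ge24s/\gamma$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil s\rceil+2\le4s$, and let $U$ have density proportional to $(\sin(x)/x)^{2\ell}$. Its characteristic function vanishes outside $(-2\ell,2\ell)$. Integrating over $[-1,1]$ shows that the normalizing constant is at least $2^{1-\ell}$. Hence
\[
\E(U^2/9-1)_+\le\frac{2^\ell}{9}\int_3^\infty x^{2-2\ell}\,dx\le3(2/9)^\ell\le e^{-\ell}\le1/R .
\]
Take $Z=\gamma U/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Write $x_i=\sqrt{np_i}$. A function of $G$ that is $1$-Lipschitz in the Frobenius norm is sub-Gaussian with variance proxy $1/2$, so it exceeds its mean by $u$ with probability at most $e^{-u^2}$ \cite{BLM13}. In the full model, $\E\|G\|\le3\sqrt d$.

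\emph{The first condition.} Let $G_1$ be obtained from $G$ by capping its singular values at $\sigma$. The function $\|G-G_1\|_F$ is the distance to an operator-norm ball, so it is $1$-Lipschitz. Its second moment is at most $de^{-K}\le L$ in the diagonal model and at most $de^{-d}\le L$ in the full model. Thus $\|G-G_1\|_F\le2\sqrt L$ with probability at least $1-\delta$. The inequalities of Weyl and Mirsky then give
\begin{equation}\label{eq:c1}
\sum_i(|y_i-x_i|-\sigma)_+^2\le4L .
\end{equation}

\emph{The second condition.} Take $Z$ from Lemma~\ref{lem:kernel} with $\gamma=\eps/\sqrt{2d}$, and put $\omega=24s/(\gamma\sqrt n)$. Then $\omega\sigma\le34K/\sqrt A$. For $a>0$ define
\[
g_a(x)=\E\big(a^2-(x+\sqrt nZ)^2\big)_+ .
\]
The derivative of $(a^2-x^2)_+$ has total variation $8a$. Therefore $\int|g_a''|\le8a$, and Fourier inversion gives
\[
g_a(x)=\int_0^\omega c_a(u)\cos(ux)\,du,\qquad|c_a(u)|\le3a/u^2 .
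\]
Write $\widetilde Y=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$, which has eigenvalues $\pm y_i$. With $G'$ an independent copy of $G$, set
\[
\Delta_u(Y)=\tfrac12\operatorname{Re}\tr\Big(\E_{G'}e^{iu(\widetilde Y+i\widetilde G')}-e^{iu\widetilde Y}\Big),\qquad
\hat g_a=\sum_ig_a(y_i)+\int_0^\omega c_a(u)\Delta_u(Y)\,du .
\]
By the symmetries of $G'$, these depend only on $y$. The law of $\widetilde G+i\widetilde G'$ is invariant under multiplication by a phase. So the mean value property of entire functions gives $\E[\Delta_u(Y)+\sum_i\cos(uy_i)]=\sum_i\cos(ux_i)$, and hence $\E\hat g_a=\sum_ig_a(x_i)$.

Let $\psi(u)=\E e^{u|G_{11}|}$ in the diagonal model and $\psi(u)=\E e^{u\|G\|}$ in the full model. For large $A$ we have $\psi(\omega)\le e^{\omega\sigma+\omega^2/4}\le e^{K/100}$. The Dyson expansion bounds the operator norm of the matrix inside the trace by $\psi(u)-1$. (In the diagonal model, apply it to each $2\times2$ block.) The derivative of $\tr e^X$ in direction $V$ is $\tr(Ve^X)$, and $\|\widetilde V\|_1\le2\sqrt d\|V\|_F$. So $\Delta_u$ has Lipschitz constant at most
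\[
u\sqrt d\,(\psi(u)-1)\le u^2\sqrt d\,\psi(\omega)/\omega ,
\]
by convexity of $\psi$. Consequently, both the Lipschitz constant and the mean of
\[
\Xi=\int_0^\omega|\Delta_u(Y)-\E\Delta_u(Y)|\,u^{-2}\,du
\]
are at most $\sqrt d\,\psi(\omega)$. The integral in $\hat g_a$ is within $3a\Xi$ of its mean.

For the other term, let $\Upsilon=\max_j|S_j(y)-\E S_j(y)|$. Each $S_j(y)$ is $\sqrt d$-Lipschitz in $Y$. Hence so is $\Upsilon$, and $\E\Upsilon\le\sqrt{d\log(2d)}$. The sum $\sum_i(y_i-b)_+=\max_{0\le j\le d}(S_j(y)-jb)$ is within $\Upsilon+\E\Upsilon$ of its mean for every $b$. Also $g_a(y)=g_a(0)+\int_0^\infty g_a''(b)(y-b)_+\,db$ for $y\ge0$. So $\sum_ig_a(y_i)$ is within $8a(\Upsilon+\E\Upsilon)$ of its mean. By concentration of $\Xi$ and $\Upsilon$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:c2}
\Big|\hat g_a-\sum_ig_a(x_i)\Big|\le Ca\,e^{K/100}\sqrt{d(L+\log d)}\qquad\text{for all }a>0 .
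\end{equation}
Call a probability vector consistent if it satisfies \eqref{eq:c1} and \eqref{eq:c2}.

\emph{Verification of \eqref{eq:T}.} For real $x,z$ we have $(x+z)^2\le(1+\eps)x^2+2z^2/\eps$, and therefore
\begin{equation}\label{eq:hinge}
\big((x+z)^2-\tau^+\big)_+\le(1+\eps)(x^2-\tau)_++\frac2\eps\Big(z^2-\frac{\eps^2t}2\Big)_+ .
\end{equation}
Let $p,q$ be consistent. Suppose first that $t\ge16\sigma^2/(\eps^2n)$. By \eqref{eq:c1}, the numbers $z_i=\sqrt{q_i}-\sqrt{p_i}$ satisfy $\sqrt n|z_i|\le2\sigma+e_i$ with $\sum_ie_i^2\le16L$. Summing \eqref{eq:hinge} over $i$ gives
\[
\Phi_q(\tau^+)\le(1+\eps)\Phi_p(\tau)+64L/(\eps n),
\]
which implies \eqref{eq:T}.

Otherwise $1\le td<16K^2/(As^2)$. For large $A$, this forces $R\le e^{K/100}$, $\tau^+d\le K^2$ and $1\le L\le2De^{-K}$. In particular, $(L+\log d)/D\le Ce^{-K/2}$. With $a=\sqrt{n\tau^+}$, put
\[
\Psi(p)=\sum_i\E\big((\sqrt{p_i}+Z)^2-\tau^+\big)_+=1+d\,\E Z^2-d\tau^++\frac1n\sum_ig_a(\sqrt{np_i}).
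\]
Jensen's inequality gives $\Phi_q(\tau^+)\le\Psi(q)$. Lemma~\ref{lem:kernel} and \eqref{eq:hinge} give $\Psi(p)\le(1+\eps)\Phi_p(\tau)+\eps/R$. Finally, \eqref{eq:c2} and $n\ge AD/(\eps K)^2$ give
\[
|\Psi(p)-\Psi(q)|\le Ce^{K/100}\sqrt{\frac{\tau^+d\,(L+\log d)}{n}}
\le\frac{C\eps K^2e^{K/100-K/4}}{\sqrt A}\le\frac\eps R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cu}]
Take an integer $n=O(\Nc)$ as in Proposition~\ref{prop:gauss} for the diagonal model, and draw $\Poi(n)$ samples. More than $2n$ are needed with probability at most $e^{-n/3}\le\delta$. The counts $N_i\sim\Poi(np_i)$ are independent. Draw $W_i\sim\mathrm{Gamma}(N_i+1,1)$. By the Poisson mixture formula for the noncentral $\chi^2$ law, $W_i$ is distributed as $|\sqrt{np_i}+G_{ii}|^2$. So Proposition~\ref{prop:gauss} applies to the sorted values $\sqrt{W_i}$.
\end{proof}

\subsection{Lower Bounds}

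\begin{theorem}\label{thm:cl}
For distributions, the tasks in Theorems~\ref{thm:c} and~\ref{thm:k} require $\Omega(\Nc)$ samples.
\end{theorem}

We treat both tasks together and put $k=\lceil d/R\rceil$. For the first task, $\eta\le\eps/R\le\eps k/d$. Let $m$ be the number of samples used by a correct estimator.

We begin with a two-point bound. Let $k'=\min\{k,\lfloor d/2\rfloor\}\ge k/3$. Let $q$ have $k'$ entries equal to $(1+20\eps)/d$ and equal remaining entries. By \eqref{eq:dual}, $e^{-\Hs^{2\eta}(q)}\ge(1+14\eps)/d$, and for the second task $S_k(q)=(1+20\eps)k/d$. So the estimator distinguishes $q$ from the uniform distribution. Their $\chi^2$-divergence is at most $1600\eps^2/R$, while a test with both errors at most $\delta$ requires relative entropy at least $(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/5$. Hence
\begin{equation}\label{eq:two}
m\ge\frac{RL}{8000\eps^2}.
\end{equation}
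The same holds for states, by taking them diagonal.

Let $R_0$ be a large absolute constant. If $d<R_0$, then \eqref{eq:two} already has order $\Nc$ and $\Nq$. If $d\ge R_0>R$ in the first task, increase $\eps$ to $R_0\eta$. This makes the task easier and changes $\Nc,\Nq$ by constant factors. In the second task, $R\ge1/c_0$. Choosing $c_0$ small, we may thus assume
\[
R_0\le R\le d,\qquad\eps\le10^{-3}.
\]

Let $K=\log(eR+D/L)$, with $D=d$ here and $D=d^2$ in the quantum case. Set
\[
M=\lceil100K\rceil=O(\log d).
\]
The hard instances come from the following pair of priors.

\begin{lemma}\label{lem:prior}
There is $w=\Theta(\eps K/s)$ such that, with $B=w+w^2/2$, there are probability measures $\nu_0,\nu_1$ on $[-B,B]\cap[-1/2,\infty)$ whose first $M$ moments agree, and
\[
\int z_+\,d\nu_0\le\frac{\eps}{1000R},\qquad\nu_1([50\eps,\infty))\ge\frac{1000}{R}.
\]
\end{lemma}

\begin{proof}
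Let $\kappa\in(0,1)$ be the harmonic measure of the slit $[-1,0]$ at the point $1$ in the domain $\{|\phi|<2\}\setminus[-1,0]$. Put $\eps'=50\eps$, $\gamma=\kappa s/(16M)$, $w=\eps'/\sin\gamma$, and
\[
z(\phi)=w\sin\phi+\tfrac12w^2\sin^2\phi .
\]
The interval $I=z(\mathbb R)$ lies in the required range. Moreover, $z_*=z(\gamma)\ge\eps'$, and $z\le0$ on $[-\gamma,0]$. Define the weight $W(z)=R^{-1/2}+z_+/\eps'$.

Let $P$ be a real polynomial of degree at most $M$ with $|P|\le W$ on $I$. Then $T=P\circ z$ is a trigonometric polynomial of degree at most $2M$. Since $w|\sin\phi|\le2\eps'|\phi|/\gamma$, we have $|T(\phi)|\le(1+|\phi|/\gamma)^2$ on $\mathbb R$. The function $T(\phi)e^{2iM\phi}/(\phi+i\gamma)^2$ is bounded and analytic in the upper half-plane, and has modulus at most $2/\gamma^2$ on $\mathbb R$. By the maximum principle and conjugation, $|T|\le18e^{4M\gamma}$ on the disc $|\phi|\le2\gamma$. On $[-\gamma,0]$ we have $|T|\le R^{-1/2}$. The two-constants theorem now gives
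\[
|P(z_*)|=|T(\gamma)|\le18e^{4M\gamma}R^{-\kappa/2}\le\zeta:=24R^{-\kappa/4}.
\]

By the Hahn--Banach and Riesz theorems, there is a signed measure $\xi=\xi^+-\xi^-$ on $I$ with $\int W\,d|\xi|\le\zeta$ and $\int P\,d\xi=P(z_*)$ for all $P$ of degree at most $M$. In particular,
\[
\xi^-(I)+1=\xi^+(I)\le\zeta\sqrt R .
\]
Put $\alpha=1000/R$ and
\[
\nu_0=\alpha\xi^++(1-\alpha\xi^+(I))\delta_0,\qquad
\nu_1=\alpha(\xi^-+\delta_{z_*})+(1-\alpha\xi^+(I))\delta_0 .
\]
For large $R_0$ these are probability measures, and $\int z_+\,d\nu_0\le\alpha\zeta\eps'\le\eps/(1000R)$.
\end{proof}

For $b\in\{0,1\}$, draw $z_1,\dots,z_{d'}$ independently from $\nu_b$, where $d'=\lfloor d/2\rfloor$, and let $z_i=0$ for $i>d'$. Let $p$ have the entries $(1+z_i)/V$, where $V=\sum_i(1+z_i)$. The mean $\bar V=\E V\in[d/2,2d]$ does not depend on $b$. Put $\tau_*=(1+2\eps)/\bar V\ge1/(2d)$. Say that $p$ has \emph{type $0$} if $\Phi_p(\tau_*)\le\eps/R$, and \emph{type $1$} if it has $k$ entries that are at least $(1+20\eps)\tau_*$.

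\begin{lemma}\label{lem:sep}
A correct estimator for either task distinguishes type $0$ from type $1$. Under $\nu_b$, the vector $p$ has type $b$ with probability at least $0.98$. This remains true, with the same $\tau_*$, if $\nu_b$ is replaced by any probability measure $\nu_b'\le\nu_b/(1-2^{-M})$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, type $0$ makes $e^{-\Hs^\eta(p)}$ and $S_k(p)/k$ at most $\tau_*+\eps/d\le(1+2\eps)\tau_*$. Type $1$ makes $e^{-\Hs^{2\eta}(p)}$ and $S_k(p)/k$ at least $(1+16\eps)\tau_*$. The ratio exceeds $e^{2\eps}$.

We have $B\le C\eps M^2$, and the means of $\nu_b'$ and $\nu_b$ differ by at most $2^{1-M}B$. For large $R_0$, Chebyshev's inequality gives $|V-\bar V|\le\eps\bar V$ except with probability $CM^4/d\le0.01$. On this event,
\[
1/V\le\tau_*,\qquad(1+50\eps)/V\ge(1+20\eps)\tau_* .
\]
For $b=0$ we get $\Phi_p(\tau_*)\le\frac2d\sum_i(z_i)_+$. By Markov's inequality, this exceeds $\eps/R$ with probability at most $0.002$. For $b=1$, the number of indices with $z_i\ge50\eps$ is binomial with mean at least $999d'/R\ge166k$. By Chebyshev's inequality, it is below $k$ with probability at most $0.01$.
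\end{proof}

Suppose now that $m\le n/4$, where $n$ is chosen below. Put $a=n/d$ and $x_i=a(1+z_i)$, and supply $\Poi(\sum_ix_i)$ samples of $p$. Since $\sum_ix_i\ge2m$, there are fewer than $m$ samples with probability at most $e^{-m/4}\le\delta/20$, by \eqref{eq:two}. We obtain a \emph{Poissonized test} that errs with probability at most $1.05\delta$ on every instance of either type.

\begin{proof}[Proof of Theorem~\ref{thm:cl}]
Take $n=dM/(48w^2)=\Theta(ds^2/(\eps^2K))$. Let $P_b$ be the law of $\Poi(a(1+z))$ for $z\sim\nu_b$. Let $Q$ be the Poisson law of mean $a_0=a(1+B)$, and put $v=a(z-B)$. Then $v^2/a_0\le4aB^2/(1+B)\le4aw^2=M/12$. The Poisson laws of means $a_0+v$ and $a_0+v'$ have inner product $e^{vv'/a_0}$ with respect to the weight $1/Q$. Hence
\[
\|P_0-P_1\|_1^2\le\sum_j\frac{(P_0(j)-P_1(j))^2}{Q(j)}
=\sum_{\ell>M}\frac{(\E_{\nu_0}v^\ell-\E_{\nu_1}v^\ell)^2}{\ell!\,a_0^\ell}\le4\sum_{\ell>M}4^{-\ell}.
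\]
So the two experiments can be coupled, independently across symbols, so that each count agrees with probability at least $1-2^{-M}$. All counts agree with probability at least $\exp(-d2^{-M})\ge\delta^{1/20}$.

Conditioned on this event, the variables $z_1,\dots,z_{d'}$ of experiment $b$ are i.i.d., with a law $\nu_b'$ as in Lemma~\ref{lem:sep}. Thus, with probability at least $0.96\,\delta^{1/20}$, the data coincide and the instances have types $0$ and $1$. This gives $0.96\,\delta^{1/20}\le2.1\delta$, which is false for $\delta\le1/3$. Therefore $m>n/4$, and together with \eqref{eq:two} this proves the theorem.
\end{proof}

\section{Quantum Smooth Min-Entropy Estimation}

Let $\rho$ have spectrum $p$. Weak Schur sampling measures $\rho^{\otimes n}$ with the isotypic projectors $\Pi_\lambda$ of the symmetric group. Its outcome $\Lambda$ equals $\lambda\vdash n$ with probability $f^\lambda s_\lambda(p)$, where $f^\lambda$ counts standard tableaux and $s_\lambda$ is the Schur polynomial. With $\Poi(n)$ copies and $x=np$, the law of $\Lambda$ is
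\[
\mathsf P_x(\lambda)=e^{-|x|}f^\lambda s_\lambda(x)/|\lambda|!,\qquad|x|=\textstyle\sum_ix_i .
\]
We use two standard facts; see \cite{CHW07,OW21}. First, after averaging over a random change of basis, any measurement on copies of $\rho$ is a post-processing of $\Lambda$. Second, $\Lambda$ is distributed as the RSK shape of a word with i.i.d.\ letters from $p$. By Greene's theorem \cite{Gre74}, $S_j(\Lambda)$ is then the largest total length of $j$ disjoint nondecreasing subsequences. Inserting a letter therefore increases it by $0$ or $1$.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:qu}
Let $R\in[1,d]$ and $\eps\in(0,1/2]$. From $O(\Nq)$ copies of $\rho$ one can compute $\hat p$ satisfying \eqref{eq:goal} for all $j\in[d]$ with probability at least $1-\delta$.
\end{theorem}

As before, this gives the quantum upper bounds in Theorems~\ref{thm:q} and~\ref{thm:k}. We use one proposition for each branch of the minimum in $\Nq$.

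\begin{proposition}\label{prop:lift}
Given $\Lambda\sim\mathsf P_{np}$, one can sample the singular values of $\operatorname{diag}(\sqrt{np_i})+G$ in the full model without knowing $p$.
\end{proposition}

\begin{proof}
Let $X=\operatorname{diag}(\sqrt{np_i})$, and let $U,V$ be independent Haar unitaries. With respect to the law of $G$, the density of $U(X+G)V$ at $Y$ is
\[
e^{-n}\,\E e^{2\operatorname{Re}\tr(X^*UYV)}
=e^{-n}\sum_{j\ge0}\frac{\E|\tr(X^*UYV)|^{2j}}{j!^2}
=\sum_\lambda\mathsf P_{np}(\lambda)\,h_\lambda(Y),
\]
where $\lambda$ has at most $d$ rows and
\[
h_\lambda(Y)=\frac{f^\lambda s_\lambda(YY^*)}{|\lambda|!\,s_\lambda(1^d)^2}.
\]
The last step uses $(\tr W)^j=\sum_{\lambda\vdash j}f^\lambda s_\lambda(W)$ and Schur orthogonality. Integrating over $Y$ gives $\sum_\lambda\mathsf P_x(\lambda)\,\E h_\lambda(G)=1$ for every $x\ge0$. Since Schur polynomials are linearly independent, $\E h_\lambda(G)=1$. So each $h_\lambda$ is a probability density. Sample $Y$ from $h_\Lambda$.
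\end{proof}

For the second branch, take exactly $n$ copies and put $\theta=\sqrt{(L+\log(2n))/n}$. Call $p$ consistent with $\lambda\vdash n$ if
\[
\max_j|S_j(\lambda)-\E_pS_j(\Lambda)|\le\theta n .
\]
By McDiarmid's inequality and a union bound over $j\le n$, the true spectrum is consistent with $\Lambda$ with probability at least $1-\delta$. The same sub-Gaussian bound gives $\E_p\max_j|S_j(\Lambda)-\E_pS_j(\Lambda)|\le\theta n$.

\begin{proposition}\label{prop:dyson}
Let $p,q$ be consistent with the same $\lambda$, and let $h\ge8/\sqrt n$. For every polynomial $P$ of degree $\ell$ with $|P|\le1$ on $[0,1]$,
\[
\Big|\sum_ip_iP\Big(\frac h{h+p_i}\Big)-\sum_iq_iP\Big(\frac h{h+q_i}\Big)\Big|\le C\,20^\ell\sqrt\theta .
\]
\end{proposition}

\begin{proof}
Let $F_{ij}$ swap registers $i$ and $j$. Let $J_n=\sum_{j=1}^{n-1}F_{jn}$ be the last Jucys--Murphy element, and let $g_\lambda(z)$ be the normalized trace of $(z-J_n)^{-1}$ in the irreducible representation $\lambda$. This is the Cauchy transform of the cotransition measure of $\lambda$. Kerov's identity \cite{Ker03} states that
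\[
w_\lambda(z):=z-ng_\lambda(z)=z\prod_{\square\in\lambda}\big(1-(z-c(\square))^{-2}\big),
\]
where the content $c(\square)$ is the column index minus the row index. We consider $z$ with $|\operatorname{Re}z|\le\sqrt n$ and $v=\operatorname{Im}z\ge3\sqrt n$. For these, $|g_\lambda(z)|\le1/v$, $|w_\lambda(z)|\le3v$ and $\operatorname{Im}w_\lambda(z)\ge v$.

\emph{Concentration.} The number of boxes of $\lambda$ with content at least $b$ is
\[
\sum_i\big(\lambda_i-(i+b-1)_+\big)_+=\max_{j\ge0}\Big\{S_j(\lambda)-\sum_{i\le j}(i+b-1)_+\Big\}.
\]
The function $\varphi(c)=\log(1-(z-c)^{-2})$ satisfies $n|\varphi|\le1/8$ on $\mathbb R$ and $\int_{\mathbb R}|\varphi'|\le6/v^2$. Summation by parts therefore gives
\[
|w_\lambda(z)-w_\mu(z)|\le\frac Cv\max_j|S_j(\lambda)-S_j(\mu)|\qquad(\lambda,\mu\vdash n).
\]
With $\bar w=\E_pw_\Lambda(z)$, it follows that
\begin{equation}\label{eq:conc}
|w_\lambda(z)-\bar w|+\E_p|w_\Lambda(z)-\bar w|\le C\theta n/v .
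\end{equation}

\emph{A self-consistent equation.} Add a register $0$ and put $T_i=(z-\sum_{j=1}^iF_{0j})^{-1}$. Let $\rho$ have spectrum $p$, and let $\mathcal E$ be the partial expectation over registers $1,\dots,n$ in the state $\rho^{\otimes n}$. Put $M_i=\mathcal E(T_i)$. By permutation symmetry, $zM_n-I=n\mathcal E(F_{0n}T_n)$. The resolvent identity $T_n=T_{n-1}+T_{n-1}F_{0n}T_n$ gives $\|M_n-M_{n-1}\|\le v^{-2}$ and
\[
F_{0n}T_n=F_{0n}T_{n-1}+(z-J_n)^{-1}T_n .
\]
The first term has partial expectation $\rho M_{n-1}$. Both $T_n$ and $\mathcal E$ are invariant under permutations of registers $1,\dots,n$. So inside $\mathcal E$ we may replace $(z-J_n)^{-1}$ by its average over these permutations, which is $\sum_\mu g_\mu(z)\Pi_\mu$. This yields the exact identity
\[
\sum_\mu w_\mu(z)\,\mathcal E(\Pi_\mu T_n)-n\rho M_{n-1}=I .
\]
Since $\Pi_\mu\rho^{\otimes n}\ge0$, we have $\|\mathcal E(\Pi_\mu T_n)\|\le\Pr[\Lambda=\mu]/v$. Hence, by \eqref{eq:conc},
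\[
\|(\bar w-n\rho)M_{n-1}-I\|\le C\theta n/v^2+|\bar w|/v^2\le C\theta .
\]
Multiply by $\rho(\bar w-n\rho)^{-1}$ and take the trace. Relabeling register $0$ as $n$ shows that $\tr(\rho M_{n-1})=\E_pg_\Lambda(z)=(z-\bar w)/n$. Writing $\mathcal G_p(w)=\sum_ip_i/(w-np_i)$, we obtain
\[
|(z-\bar w)/n-\mathcal G_p(\bar w)|\le C\theta/v .
\]
The function $\mathcal G_p$ is $v^{-2}$-Lipschitz on $\operatorname{Im}w\ge v$. So \eqref{eq:conc} gives
\begin{equation}\label{eq:self}
|g_\lambda(z)-\mathcal G_p(w_\lambda(z))|\le C\theta/v .
\end{equation}
The same bound holds with $q$ in place of $p$.

\emph{Analytic continuation.} Let $y\ge4\sqrt n$. The map $z\mapsto iy+ng_\lambda(z)$ sends the disc $|z-iy|\le\sqrt n$ into itself. It has a fixed point, at which $w_\lambda(z)=iy$. By \eqref{eq:self} and conjugation, the function $\Delta(w)=w(\mathcal G_p(w)-\mathcal G_q(w))$ satisfies $|\Delta(iy)|\le C\theta$ for $|y|\ge4\sqrt n$. It is also analytic and bounded by $2$ in the left half-plane. At a point of that half-plane with $|w|\ge4\sqrt n$, the segment $[-4i\sqrt n,4i\sqrt n]$ has harmonic measure at most $1/2$. The two-constants theorem gives $|\Delta(w)|\le C\sqrt\theta$ at all such points.

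Finally,
\[
-nh\,\mathcal G_p\big(-nh(1-\zeta)\big)=\sum_{j\ge0}\zeta^j\sum_ip_i\Big(\frac h{h+p_i}\Big)^{j+1}.
\]
Cauchy's estimate on $|\zeta|=1/2$ bounds the difference in the statement by $C2^j\sqrt\theta$ when $P(u)=u^j$. For general $P$, the Bernstein--Walsh inequality gives $|P|\le20^\ell$ on $|u|\le4$, so its $j$th coefficient has modulus at most $20^\ell4^{-j}$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qu}]
Let $K=\log(eR+d^2/L)$, so that $r=s/(\eps K)$, and let $A$ be a large absolute constant. By Propositions~\ref{prop:gauss} and~\ref{prop:lift}, $O(d^2r^2+RL/\eps^2)$ copies always suffice. This settles the case $Ar^4>1$.

Suppose that $Ar^4\le1$, and take $n=\lceil Ad^2r^4\rceil\le d^2$. Now $K\ge A^{1/4}s/\eps$ is large. It follows that $R\le e^{K/100}$, $1/\eps\le K$, $1/r\le K$ and $L\le2d^2e^{-K}$. Hence $n\ge Le^K/(2K^4)$ and $\sqrt\theta\le CKe^{-K/8}$. We verify \eqref{eq:T} for any $p,q$ consistent with $\Lambda$.

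Fix $\tau\ge0$. Put $J=8d/\sqrt n\ge8$ and $h=Jt\ge8/\sqrt n$. For $j=0,1,2$, let
\[
\tau_j=\tau+j\eps t,\qquad\beta_j=\sqrt{\frac{\tau_j}{h+\tau_j}},\qquad\psi_j(y)=\Big(1-\frac{\beta_j^2}{y^2}\Big)_+,
\]
with $\psi_j(0)=0$. Then
\begin{equation}\label{eq:psi}
\sum_ip_i\,\psi_j\Big(\sqrt{\frac{p_i}{h+p_i}}\Big)=\frac h{h+\tau_j}\,\Phi_p(\tau_j).
\end{equation}
For $j=1,2$ we have $\beta_j^2-\beta_{j-1}^2\ge\eps/(2J)$ and $\beta_j^2\le2/J$. So the gap $e_j=\beta_j-\beta_{j-1}$ satisfies
\[
e_j\ge\gamma:=\frac{\eps}{6\sqrt J},\qquad\beta_je_j\ge\frac{\eps}{4J}.
\]
The function $\psi_j$ is nondecreasing and $(2/\beta_j)$-Lipschitz on $[0,\infty)$, and $\psi_j(y+e_j)\le\psi_{j-1}(y)$. Thus, whenever $y,y'\ge0$ and $|y'-y|\le|z|$,
\begin{equation}\label{eq:shift}
\psi_j(y')\le\psi_{j-1}(y)+\frac2{\beta_j}(|z|-e_j)_+\le\psi_{j-1}(y)+\frac{4J}\eps(z^2-\gamma^2)_+ .
\end{equation}

Take $Z$ from Lemma~\ref{lem:kernel} with this $\gamma$. The function $\phi\mapsto\E\psi_1(|\sin(\phi+Z)|)$ is even and $\pi$-periodic, takes values in $[0,1]$, and has no frequencies above $24s/\gamma$. So it equals $P(\cos^2\phi)$ for a polynomial $P$ of degree $\ell\le12s/\gamma\le204K/A^{1/4}$. By \eqref{eq:shift},
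\[
\psi_2(y)-\frac\eps{9R}\le P(1-y^2)\le\psi_0(y)+\frac\eps{9R}\qquad(0\le y\le1).
\]
For large $A$, the error in Proposition~\ref{prop:dyson} is at most $CKe^{K/100-K/8}\le\eps/R$. With \eqref{eq:psi}, this gives
\[
\frac h{h+\tau^+}\,\Phi_q(\tau^+)\le\frac h{h+\tau}\,\Phi_p(\tau)+\frac{11\eps}{9R}.
\]
Since $(h+\tau^+)/(h+\tau)\le1+\eps$ and $(h+\tau^+)/h\le5/4$, we obtain \eqref{eq:T}.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:ql}
For states, the tasks in Theorems~\ref{thm:q} and~\ref{thm:k} require $\Omega(\Nq)$ copies.
\end{theorem}

We keep the reductions and priors of the classical lower bound, now with $D=d^2$ and
\[
n=\frac{d^2}{8B^2}=\Theta\big(d^2\min\{r^2,r^4\}\big).
\]
Recall that $a=n/d$ and $x_i=a(1+z_i)$. The first lemma is a Poissonized form of the moment encoding in \cite[Section~3]{Wan26a}.

\begin{lemma}\label{lem:step}
Fix all but one of $z_1,\dots,z_{d'}$, and draw the remaining one from $\nu_0$ or from $\nu_1$. The two resulting mixtures of $\mathsf P_x$ have total variation distance at most $2^{-M}$.
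\end{lemma}

\begin{proof}
For $X\ge0$, let $\Gamma(X)=e^{-\tr X}\bigoplus_jX^{\otimes j}/j!$. There are $\ell=d-d'\ge d/2$ coordinates fixed at $a$. On $\mathbb C^{\ell+1}$, put $X_{z,v}=a(I+z\,vv^*)$ for a Haar-random unit vector $v$, and let $\Gamma_b=\E_{z\sim\nu_b,\,v}\Gamma(X_{z,v})$. We have
\[
\tr\big(\Gamma(X_{z,v})\Gamma(X_{z',v'})\Gamma(aI)^{-1}\big)=e^{azz'|\langle v,v'\rangle|^2},
\qquad\E|\langle v,v'\rangle|^{2j}=\frac{j!}{(\ell+1)\cdots(\ell+j)}.
\]
By the Cauchy--Schwarz inequality and $aB^2\le\ell/4$,
\[
\|\Gamma_0-\Gamma_1\|_1^2\le\tr\big((\Gamma_0-\Gamma_1)^2\Gamma(aI)^{-1}\big)
=\sum_{j>M}\frac{a^j(\E_{\nu_0}z^j-\E_{\nu_1}z^j)^2}{(\ell+1)\cdots(\ell+j)}\le4\sum_{j>M}4^{-j}.
\]
Let $X'$ be the diagonal matrix of the other coordinates. Appending $\Gamma(X')$ and randomly permuting the registers is a channel that maps $\Gamma(X)$ to $\Gamma(X\oplus X')$. Weak Schur sampling then produces the two mixtures.
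\end{proof}

Summing this bound over the coordinates is enough unless $L$ is close to $d^2$. For that range we use a reverse transportation inequality.

\begin{lemma}\label{lem:rt}
Let $x,x'\in(0,\infty)^d$. For any coupling of $\Lambda\sim\mathsf P_x$ and $\Lambda'\sim\mathsf P_{x'}$,
\[
\KL(\mathsf P_x\|\mathsf P_{x'})+\KL(\mathsf P_{x'}\|\mathsf P_x)\le\max_i\Big|\log\frac{x_i}{x_i'}\Big|\cdot\E\|\Lambda-\Lambda'\|_1 .
\]
\end{lemma}

\begin{proof}
Khare and Tao \cite[Proposition~8.1]{KT21} proved that, for partitions $\mu\subseteq\lambda$ with at most $d$ rows, the ratio $s_\lambda/s_\mu$ is nondecreasing in each variable on $(0,\infty)^d$. If $\lambda$ has one more box than $\mu$, the ratio is also homogeneous of degree one. Its logarithms at $x$ and $x'$ therefore differ by at most $\beta=\max_i|\log(x_i/x_i')|$.

So $F(\lambda)=\log(s_\lambda(x)/s_\lambda(x'))$ changes by at most $\beta$ when a box is added. Passing through $\lambda\cap\lambda'$ gives $|F(\lambda)-F(\lambda')|\le\beta\|\lambda-\lambda'\|_1$. The left side of the claim equals $\E F(\Lambda)-\E F(\Lambda')$.
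\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ql}]
In view of \eqref{eq:two}, it suffices to rule out $m\le n/4$. In that case, the Poissonized test is a randomized function of $\Lambda\sim\mathsf P_x$ with error at most $1.05\delta$ on each instance of either type.

If $L\le d^{1.9}$, then $M\ge10\log d$. Changing the priors one coordinate at a time, Lemma~\ref{lem:step} bounds the total variation distance between the two laws of $\Lambda$ by $d2^{-M}\le0.01$. By Lemma~\ref{lem:sep}, $2.1\delta\ge1-0.01-0.04$, a contradiction.

Assume now that $L>d^{1.9}$. Draw $(x,\Lambda)$ using $\nu_0$ and, independently, $(x',\Lambda')$ using $\nu_1$. We bound $\E\|\Lambda-\Lambda'\|_1$, starting with partial sums.

Realize the random word as a Poisson process on $[0,1]\times[d]$. Adding a point changes $S_j(\Lambda)$ by $0$ or $1$. So $\E[S_j(\Lambda)\mid x]$ is $1$-Lipschitz in each $x_i$, and the Poisson Poincar\'e inequality gives $\operatorname{Var}(S_j(\Lambda)\mid x)\le|x|$. We have $\E|x|\le2n$ and $(aB)^2=n/8$. The Efron--Stein inequality then gives $\operatorname{Var}S_j(\Lambda)\le Cdn$, and likewise for $\Lambda'$.

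For laws $P,Q$ at total variation distance at most $2^{-M}$ and any constant $c$,
\[
|\E_Pf-\E_Qf|\le2^{-M/2}\big(\|f-c\|_{L^2(P)}+\|f-c\|_{L^2(Q)}\big).
\]
Apply this with $f=S_j$ to the two mixtures in Lemma~\ref{lem:step}, taking $c$ to be the mean of $S_j$ when the free coordinate is $z_i=0$. Averaged over the other coordinates, both norms are at most $C\sqrt n$. Summing over the $d'$ steps and adding the fluctuations gives
\begin{equation}\label{eq:partial}
\E|S_j(\Lambda)-S_j(\Lambda')|\le C\vartheta d\sqrt n,\qquad\vartheta=d^{-1/2}+2^{-M/2}.
\end{equation}

Next, $\sum_i\lambda_i(\lambda_i-2i+1)$ is the eigenvalue of $\sum_{i\ne j}F_{ij}$ on $\Pi_\lambda$, so its mean under $\mathsf P_x$ is $\sum_ix_i^2$. Hence
\[
\E\|\Lambda-a\mathbf 1\|_2^2\le\E\big[\|x-a\mathbf 1\|_2^2+2d|x|\big]\le Cdn .
\]
Thus $Q=\|\Lambda-a\mathbf 1\|_2+\|\Lambda'-a\mathbf 1\|_2$ has mean at most $C\sqrt{dn}$.

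Split $[d]$ into consecutive blocks with lengths in $[h,2h]$, where $h=\lceil d\vartheta^{2/3}\rceil$. The first and last blocks contribute at most $C\sqrt h\,Q$ to $\|\Lambda-\Lambda'\|_1$. Because the rows are sorted, all other rows of both diagrams lie within $Q/\sqrt h$ of $a$. Replacing those rows by their block averages moves each diagram by at most $4\sqrt h\,Q$ in $\ell_1$. The block sums are controlled by \eqref{eq:partial}, and so
\[
\E\|\Lambda-\Lambda'\|_1\le C\sqrt{hdn}+C\frac dh\,\vartheta d\sqrt n\le C\vartheta^{1/3}d\sqrt n .
\]

By Lemma~\ref{lem:sep}, there are fixed $x,x'$ of types $0$ and $1$ for which this bound holds with twice the constant. Since $1+z_i\ge1/2$, we have $|\log(x_i/x_i')|\le4B$. Lemma~\ref{lem:rt} and $B\sqrt n\le d$ now give
\[
\KL(\mathsf P_x\|\mathsf P_{x'})\le Cd^2\big(d^{-1/6}+2^{-M/6}\big)\le CL\big(d^{-1/15}+e^{-K}\big),
\]
where we used $L>d^{1.9}$, $d^2\le Le^K$ and $2^{-M/6}\le e^{-2K}$. For large $R_0$, this is less than $L/2$. But a test with both errors at most $\delta'=1.05\delta$ forces
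\[
\KL(\mathsf P_x\|\mathsf P_{x'})\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge\frac L2 .
\]
This contradiction proves the theorem.
\end{proof}

\end{document}
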